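\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
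\allowdisplaybreaks

\begin{document}

\title{The Douglas--Rachford algorithm in the inconsistent case:\\
optimal and exact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For two closed convex sets whose distance is attained, the shadows of the
Douglas--Rachford algorithm converge weakly to a best approximation pair.
We study their speed. For arbitrary closed convex sets, weighted averages of
the shadows minimize the squared distance at the optimal rate $O(1/n^2)$, and a
version of this bound holds even if the distance is not attained. Under
quadratic growth, the shadows themselves converge strongly with error $o(1/n)$.
For nondegenerate pairs in finite dimensions we find the exact exponent:
the error is either superpolynomially small or equal to $n^{-1-R/d+o(1)}$, where
$d$ is the distance between the sets and $R$ is a radius of curvature of their
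difference. The results apply to Spingarn's method.
\end{abstract}

\section{Introduction}

In what follows, $X$ denotes a real Hilbert space, and
\begin{equation}
\boxed{\ A,B\subseteq X\text{ are nonempty, closed and convex; they may be disjoint.}\ }
\end{equation}
Best approximation pairs are the solutions of the problem
\begin{equation}\label{e:P}
\boxed{\ \text{minimize }\norm{b-a}^2\text{ over }(a,b)\in A\times B.\ }
\end{equation}
Write $P_S$, $d_S$ and $N_S$ for the projector, the distance function and the
normal cone of a closed convex set $S$, and put
\[
D:=\overline{B-A},\qquad g:=P_D0,\qquad E:=A\cap(B-g).
\]
The value of \eqref{e:P} is $\norm g^2$, and its solutions are the pairs
$(e,e+g)$ with $e\in E$. The Douglas--Rachford algorithm (DRA) iterates the
firmly nonexpansive operator $T:=\Id-P_A+P_B(2P_A-\Id)$ from a point $x_0\in X$:
\begin{equation}\label{e:DR}
\boxed{\ a_n:=P_Ax_n,\qquad b_n:=P_B(2a_n-x_n),\qquad x_{n+1}:=Tx_n=x_n+b_n-a_n.\ }
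\end{equation}
We call $(x_n)$ the governing sequence, and $(a_n)$ and $(b_n)$ the shadows.

If $A\cap B\ne\varnothing$, weak convergence is due to Lions and Mercier
\cite{LM} and Svaiter \cite{Sva}. For general $A$ and $B$, Bauschke, Combettes
and Luke \cite{BCL} proved that $b_n-a_n\to g$. The main theorem of Bauschke,
Dao and Moursi \cite{BDM} states that $(a_n)$ converges weakly to a point of
$E$ if $E\neq\varnothing$ and one of the sets is affine. Bauschke and Moursi
\cite{BM17} then removed the affine hypothesis, so that
\begin{equation}\label{e:known}
E\ne\varnothing\quad\Longrightarrow\quad
(a_n,b_n)\rightharpoonup(e,e+g)\ \text{ for some }e\in E.
\end{equation}
See \cite{BM23} for convex functions and \cite{CLT} for graph splitting
methods. Strong convergence can fail, even for a subspace and a cone \cite{BLW}.

None of these theorems gives a rate. Rates for intersecting sets can be found
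in, e.g., \cite{BDNP,BLT,DY}. For two disjoint affine subspaces, the shadows
converge linearly under a closedness condition \cite{BM16}. For general sets
with $E\neq\varnothing$, the closest result we know is the estimate
$\norm{(x_n-x_0)/n-g}=O(1/n)$, which comes from the theory of nonexpansive
iterations \cite{ADLL,PR}. When $g\ne0$, it bounds the error in the objective of
\eqref{e:P} only by $O(1/n)$, and it does not bound $\norm{a_n-e}$.

\emph{Our aim is to replace the qualitative theorem of \cite{BDM}, and its
extension \eqref{e:known}, by sharp quantitative statements.}
Theorem~\ref{t:avg} needs neither hypothesis of \cite{BDM}. It shows that
averages of the shadows of the unmodified DRA solve \eqref{e:P} at the rate
$O(1/n^2)$ of accelerated gradient methods. Theorems~\ref{t:strong}
and~\ref{t:exact} concern the shadows themselves, under regularity assumptions.
They show that disjoint curved sets lead to a power law whose exponent can be
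read off from $D$. For instance, for two disjoint balls with centres $c_A$ and
$c_B$, the error either vanishes eventually or has the exact order
$n^{-\norm{c_B-c_A}/\norm g}$. Section~\ref{s:Spi} draws the consequences for
Spingarn's method \cite{Spi}.

\section{Main results}

Set $p_n:=x_n-a_n$ and $q_n:=x_{n+1}-a_n$. Since $2a_n-x_n-b_n=-q_n$, the
projection theorem gives
\begin{equation}\label{e:proj}
(\forall (a,b)\in A\times B)\qquad
\ip{p_n,a_n-a}\ge0\quad\text{and}\quad\ip{q_n,b-b_n}\ge0 .
\end{equation}
The first lemma uses the standard Lyapunov function of the alternating direction
method of multipliers (see \cite{Boyd}), centred at a moving point in the spirit
of \cite{BCL}. The gain comes from keeping the term with the growing factor $j$.

\begin{lemma}\label{l:energy}
Let $b\in B$, and set $h:=b-P_Ab$, $s_k:=p_k-kh$ and
\[
\cE(b):=d_A^2(x_0)+\norm{a_0-b}^2-d_A^2(b).
\]
Then $s_j-s_{j-1}=b_{j-1}-a_j-h$ for $j\ge1$, and
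\begin{equation}\label{e:energy}
(\forall k\ge0)\qquad
\norm{s_k}^2+2\sum_{j=1}^k j\ip{h,s_j-s_{j-1}}\le\cE(b).
\end{equation}
\end{lemma}

\begin{proof}
Let $j\ge1$, $u:=a_j-a_{j-1}$ and $v:=p_j-p_{j-1}=b_{j-1}-a_j$. Then
$s_j-s_{j-1}=v-h$ and $q_{j-1}=p_j+u$. By \eqref{e:proj},
\[
\ip{u,v}\ge0,\qquad \ip{p_j,P_Ab-a_j}\le0,\qquad \ip{p_j+u,b_{j-1}-b}\le0.
\]
The last two inequalities add up to $\ip{p_j,v-h}+\ip{u,v+a_j-b}\le0$. Hence
\[
\ip{s_j+jh,s_j-s_{j-1}}+\ip{a_j-b,a_j-a_{j-1}}\le0 .
\]
Since $2\ip{y,y-y'}\ge\norm y^2-\norm{y'}^2$ for all $y,y'$, it follows that
\[
\norm{s_j}^2+\norm{a_j-b}^2+2j\ip{h,s_j-s_{j-1}}
\le\norm{s_{j-1}}^2+\norm{a_{j-1}-b}^2 .
\]
Sum over $1\le j\le k$, and use $\norm{s_0}=d_A(x_0)$ and $\norm{a_k-b}\ge d_A(b)$.
\end{proof}

Given positive weights $\mu_1,\dots,\mu_N$ with sum $\Lambda$, define
\[
\bar a_N:=\frac1\Lambda\sum_{k=1}^N\mu_ka_k\in A,\qquad
\bar b_N:=\frac1\Lambda\sum_{k=1}^N\mu_kb_{k-1}\in B .
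\]

\begin{theorem}[optimal rate for the averaged shadows]\label{t:avg}
Let $x_0\in X$ be arbitrary.
\begin{enumerate}
\item Take $\mu_k=k$. For every $N\ge1$ and every $e\in E$,
\[
\norm{\bar b_N-\bar a_N}^2\le\norm g^2+\frac{16\,\cE(e+g)}{(N+1)^2}.
\]
\item Take $N\ge64$, $c:=N/8$ and $\mu_k=k/((k+c)(k+c+1))$. Whether or not $E$
is empty,
\[
(\forall b\in B)\qquad
\norm{\bar b_N-\bar a_N}^2\le d_A^2(b)+\frac{128\,\cE(b)}{N^2}.
\]
\item If $E\ne\varnothing$, then for both choices of weights
$(\bar a_N,\bar b_N)$ converges weakly to a best approximation pair.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{l:energy}, write $\cE:=\cE(b)$, and set
$\mu_0:=\mu_{N+1}:=0$ and
\[
z:=\sum_{k=1}^N\mu_k(s_k-s_{k-1})=\sum_{k=0}^N(\mu_k-\mu_{k+1})s_k .
\]
Then $\bar b_N-\bar a_N=h+z/\Lambda$, so
\begin{equation}\label{e:excess}
\norm{\bar b_N-\bar a_N}^2-\norm h^2=\frac{2\ip{h,z}}\Lambda+\frac{\norm z^2}{\Lambda^2}.
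\end{equation}

(i): Take $b=e+g$, so that $h=g$. Since $b_{j-1}-a_j\in D$, each term of the sum
in \eqref{e:energy} is nonnegative. Thus $\norm{s_k}\le\sqrt{\cE}$ for all $k$.
With $t:=\norm{s_N}$ we get $2\ip{g,z}\le\cE-t^2$ and
$\norm z\le N(t+\sqrt\cE)$. As $\Lambda=N(N+1)/2\ge(N+1)^2/4$, the right side of
\eqref{e:excess} is at most
\[
\frac{4(\cE-t^2)+4(t+\sqrt\cE)^2}{(N+1)^2}\le\frac{16\,\cE}{(N+1)^2}.
\]

(ii): Put $\nu_k:=\mu_k/k$ for $1\le k\le N+1$,
$\delta_k:=\nu_k-\nu_{k+1}>0$ for $1\le k\le N$, and $\delta_0:=\nu_1$.
Multiplying \eqref{e:energy} by $\delta_k$ and summing over $0\le k\le N$ gives
\begin{equation}\label{e:weighted}
\sum_{k=0}^N\delta_k\norm{s_k}^2+2\ip{h,z}\le2\nu_1\cE .
\end{equation}
By Cauchy--Schwarz, $\norm z^2\le\Gamma\sum_{k=0}^N\delta_k\norm{s_k}^2$, where
$\Gamma:=\sum_{k=0}^N(\mu_k-\mu_{k+1})^2/\delta_k$. We claim that
$\Gamma\le\Lambda$. For $k\ge1$ we have $\mu_k-\mu_{k+1}=k\delta_k-\nu_{k+1}$,
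and summation by parts gives
$\sum_{k=1}^N(k^2\delta_k-2k\nu_{k+1})=\sum_{k=1}^N\nu_k$. With
$H:=\sum_{k=1}^N1/(k+c+1)$, we therefore have
\begin{align*}
\Gamma&=2\nu_1+\sum_{k=1}^{N-1}\Big(\nu_{k+1}+\frac{\nu_{k+1}^2}{\delta_k}\Big)
=2\nu_1+\sum_{k=1}^{N-1}\frac1{2(k+c+1)}\le\frac1{c+1}+\frac H2,\\
\Lambda&=H-c\sum_{k=1}^N\nu_k\ge H-\frac c{c+1}.
\end{align*}
Moreover, $H\ge\ln(1+N/(c+2))\ge\ln7.4>2$. Hence $\Gamma\le\Lambda$ and
$\Lambda\ge1$. By \eqref{e:weighted}, the right side of \eqref{e:excess} is at
most $2\nu_1\cE/\Lambda\le2\cE/c^2=128\,\cE/N^2$.

(iii): In both cases $\mu_k/\Lambda\to0$ as $N\to\infty$ for each fixed $k$, so
the averages inherit the weak limit in \eqref{e:known}.
\end{proof}

The weights matter. If $X=\RR$, $A=\{0\}$, $B=[1,\infty)$ and $x_0=-2$, then
$b_0=2$ and $b_n=1$ for $n\ge1$, so equal weights leave an objective error larger
than $2/N$. The order $1/N^2$ cannot be improved, as the classical chain
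construction of Nemirovski and Nesterov (see \cite{Nes}) shows.

\begin{example}
Let $m:=N+1$, let $X=\RR^{2m+1}$ have coordinates $\xi_0,\dots,\xi_{2m}$, and set
\[
A=\{\xi_0=0,\ \xi_{2i-1}=\xi_{2i}\ (1\le i\le m)\},\qquad
B=\{\xi_0=\xi_1=1,\ \xi_{2i}=\xi_{2i+1}\ (1\le i<m)\}.
\]
Then $g=(1,0,\dots,0)$ and $e:=(0,1,\dots,1)\in E$. Suppose that $a\in A$ is
obtained from $x_0=0$ by linear combinations and at most $2N+1$ projections onto
$A$ or $B$, as $\bar a_N$ is. Then
$d_B^2(a)\ge\norm g^2+\cE(e+g)/(4(N+1)^2)$.
\end{example}

\begin{proof}
If a vector vanishes beyond coordinate $j\ge0$, then both of its projections vanish
beyond coordinate $j+1$. So the last coordinate of $a$ is $0$. For $b\in B$, the
vector $\xi=b-a$ then satisfies $\xi_0=1$ and
$\sum_{i=1}^{2m-1}(-1)^{i+1}\xi_i=1$. Thus $\norm\xi^2\ge1+1/(2m)$, whereas
$\cE(e+g)=2m$.
\end{proof}

We turn to the shadows themselves. For $d\in D$ put
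\begin{equation}\label{e:eps}
\eps(d):=\norm d^2-\norm g^2=\norm{d-g}^2+2\ip{g,d-g};
\end{equation}
both terms on the right are nonnegative. If $e\in E$, then
\begin{equation}\label{e:split}
(\forall(a,b)\in A\times B)\qquad \ip{g,e-a}\ge0\quad\text{and}\quad\ip{g,b-e-g}\ge0,
\end{equation}
and these two numbers add up to $\ip{g,b-a-g}\le\eps(b-a)/2$.
Up to the end of the proof of Theorem~\ref{t:exact}, we assume that $g\ne0$ and
that there are $e\in E$ and $\gamma,\eta>0$ such that
\begin{equation}\label{e:Q}\tag{Q}
\boxed{\ (a,b)\in A\times B,\ \ \eps(b-a)<\eta
\quad\Longrightarrow\quad\norm{a-e}^2\le\gamma^2\eps(b-a).\ }
\end{equation}
Since $d_B^2$ is convex, \eqref{e:Q} is equivalent to \emph{quadratic growth}:
for some $c>0$, $d_B^2(a)\ge\norm g^2+c\norm{a-e}^2$ for all $a\in A$ near $e$.
The error of the shadows is
\[
\Delta_n:=\norm{a_n-e}+\norm{b_n-(e+g)}.
\]
Translating $A$, $B$ and $x_0$, we take $e=0$. We also write
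\[
\rho_n:=b_n-a_n-g,\qquad\eps_n:=\eps(b_n-a_n),\qquad
\cK:=-N_D(g),\qquad\sigma_n:=d_{g+\cK}(x_n).
\]
Note that $\cK$ is a convex cone containing $g$, and that
$\norm{\rho_n}^2\le\eps_n$.

\begin{lemma}\label{l:decay}
With $\beta:=4\gamma^2+\frac12$, every orbit of $T$ has these properties.
\begin{enumerate}
\item $\norm{\rho_{n+1}-\rho_n}^2\le\eps_n-\eps_{n+1}$.
\item $\ip{x_n,\rho_n}\le0$, and
$\norm{x_{n+1}-(v+g)}^2+\eps_n\le\norm{x_n-v}^2$ for all $v\in g+\cK$.
In particular, $\sigma_{n+1}^2+\eps_n\le\sigma_n^2$ and $\eps_n\to0$.
\item If $\eps_k<\eta$, then $\sum_{n\ge k}(n-k+1)\eps_n\le8\beta\sigma_k^2$,
and for $n\ge k$,
\[
\sqrt{\eps_n}\le\frac{4\sqrt\beta\,\sigma_k}{n-k+1},\qquad
\norm{\rho_n}\le\Delta_n\le(2\gamma+1)\sqrt{\eps_n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): This is the firm nonexpansiveness of $T$ at the points $x_n$ and $x_{n+1}$.

(ii): By \eqref{e:proj} with $(a,b)=(0,g)$,
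\[
S_n:=\ip{p_n,a_n}+\ip{q_n,g-b_n}\ge0 .
\]
From $q_n-p_n=g+\rho_n$ and $g-b_n=-a_n-\rho_n$ we find
$S_n=-\ip{g,a_n}-\ip{x_{n+1},\rho_n}$. By \eqref{e:split},
$-\ip{g,a_n}\le\ip{g,\rho_n}$. Since $x_{n+1}-g=x_n+\rho_n$, this gives
\[
S_n+\ip{x_n,\rho_n}+\norm{\rho_n}^2\le0.
\]
If $v\in g+\cK$, then $\ip{v,\rho_n}\ge\ip{g,\rho_n}$, and so
\begin{equation}\label{e:fejer}
\norm{x_{n+1}-(v+g)}^2=\norm{x_n-v+\rho_n}^2\le\norm{x_n-v}^2-2S_n-\eps_n .
\end{equation}
It remains to note that $v+g\in g+\cK$.

(iii): Let $n\ge k$ and $\chi:=\rho_{n+1}-\rho_n$. By \eqref{e:proj},
$S_n\ge\ip{p_n,a_{n+1}}+\ip{q_n,g-b_{n+1}}$. Moreover,
\[
q_{n+1}-q_n=p_{n+1}-p_n+\chi=g+\rho_{n+1}-(a_{n+1}-a_n).
\]
Therefore
\begin{align*}
S_{n+1}-S_n&\le\ip{p_{n+1}-p_n,a_{n+1}}-\ip{q_{n+1}-q_n,a_{n+1}+\rho_{n+1}}\\
&=-\ip{\chi,a_{n+1}}-\ip{g+\rho_{n+1},\rho_{n+1}}+\ip{a_{n+1}-a_n,\rho_{n+1}}\\
&\le-\ip{\chi,a_n+a_{n+1}}-\tfrac12\eps_{n+1}+\ip{a_{n+1},\rho_{n+1}}-\ip{a_n,\rho_n}.
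\end{align*}
By (i) and \eqref{e:Q},
\[
|\ip{\chi,a_n+a_{n+1}}|\le2\gamma\sqrt{\eps_n}\sqrt{\eps_n-\eps_{n+1}}
\le\tfrac14\eps_n+4\gamma^2(\eps_n-\eps_{n+1}).
\]
Hence $\Psi_n:=S_n-\ip{a_n,\rho_n}+\beta\eps_n$ satisfies
$\Psi_{n+1}\le\Psi_n-\eps_n/4$. Because
$|\ip{a_n,\rho_n}|\le\gamma\eps_n\le\beta\eps_n$, \eqref{e:fejer} also gives
\[
0\le\Psi_n\le2\beta(2S_n+\eps_n)\le2\beta(\sigma_n^2-\sigma_{n+1}^2).
\]
Consequently
\[
\sum_{n\ge k}(n-k+1)\eps_n=\sum_{j\ge k}\sum_{n\ge j}\eps_n
\le4\sum_{j\ge k}\Psi_j\le8\beta\sigma_k^2 .
\]
As $(\eps_n)$ is nonincreasing, the left side is at least $(n-k+1)^2\eps_n/2$ for
each $n\ge k$. The bounds on $\Delta_n$ follow from $b_n-g=a_n+\rho_n$ and
\eqref{e:Q}.
\end{proof}

\begin{theorem}[strong convergence under quadratic growth]\label{t:strong}
Under \eqref{e:Q}, for every $x_0\in X$ we have $\sum_nn\Delta_n^2<\infty$ and
$\Delta_n=o(1/n)$.
\end{theorem}

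\begin{proof}
By Lemma~\ref{l:decay}, $\sum_nn\eps_n<\infty$,
$n^2\eps_n/4\le\sum_{n/2\le j\le n}j\eps_j\to0$, and
$\Delta_n=O(\sqrt{\eps_n})$.
\end{proof}

To identify the exponent, let $X$ be finite-dimensional. We call $(A,B)$
\emph{nondegenerate} if
\begin{equation}\label{e:N}\tag{N}
\boxed{\ P_D\text{ has a derivative $K$ at $0$, and }\ker K=N_D(g)+\RR g.\ }
\end{equation}
Proposition~\ref{p:when} below gives sufficient conditions for \eqref{e:Q} and
\eqref{e:N}. Assume \eqref{e:N}. Since $P_D$ is nonexpansive and is the gradient of
a convex function, $K$ is symmetric with spectrum in $[0,1]$. Let
$\kappa_1<\dots<\kappa_J$ be its nonzero eigenvalues (possibly $J=0$), let
$\Pi_i$ be the projectors onto the eigenspaces, and put
\[
\tau_i:=\frac{\kappa_i}{1-\kappa_i}\in(0,\infty],\qquad
\ell_i:=2^{-\tau_i}\in[0,1),\qquad L:=\sum_i\ell_i\Pi_i .
\]
If $D$ is solid and has a $C^2$ boundary near $g$, then the numbers
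$\tau_i\norm g$ are its principal radii of curvature at $g$. The function
\[
\vartheta(t):=\sup_{0<\norm z\le t}\frac{\norm{P_Dz-g-Kz}}{\norm z},
\qquad\vartheta(0):=0,
\]
is nondecreasing and tends to $0$ as $t\downarrow0$.

Set $Y:=\ker K$ and $V:=Y^\perp$. From $g\in\cK$ and $\cK+\RR g=Y$ we see that
$g$ lies in the core, hence in the interior, of $\cK$ relative to $Y$. Fix $r>0$
such that $g+y\in\cK$ whenever $y\in Y$ and $\norm y\le r$. Then
\begin{equation}\label{e:Y}
(\forall d\in D)\qquad r\norm{P_Y(d-g)}\le\ip{g,d-g}\le\eps(d)/2 .
\end{equation}

We shall need estimates that are uniform over orbits. Fix $\Omega>0$ and consider
any orbit $(x_n)_{n\ge n_0}$ of $T$, indexed from some $n_0\ge1$, with
$\norm{x_{n_0}-n_0g}\le\Omega$. Lemma~\ref{l:decay}(ii) with $v=ng$ shows that
$\norm{x_n-ng}\le\Omega$ for all $n\ge n_0$. Thus
\begin{equation}\label{e:decomp}
x_n=ng+y_n+w_n,\qquad y_n\in Y,\quad\norm{y_n}\le\Omega,\quad w_n:=P_Vx_n,
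\end{equation}
and $w_{n+1}-w_n=P_V\rho_n$. Define
\[
m_n:=\frac{\norm{w_n}}n+\sqrt{\eps_n},\qquad\theta_n:=n^{-1/2}+\vartheta(m_n).
\]
Fix an integer $n_*$ larger than $3$, than $1+2\Omega/r$, and than $2\tau_i$ for
every finite $\tau_i$. Call $n$ \emph{late} if $n\ge\max\{n_0,n_*\}$ and
$m_n^2<\eta$. The next lemma shows that doubling the index acts on $w_n$
approximately as $L$ does.

\begin{lemma}\label{l:lin}
All large indices are late, and so is every index that follows a late one. Along
late indices $\sigma_n=\norm{w_n}$; the sequences $\norm{w_n}$, $m_n$ and
$\theta_n$ are nonincreasing; and $\theta_n\to0$. There is a constant $C$,
depending on $A$, $B$ and $\Omega$ but not on the orbit or on $n_0$, such that for
late $k\le n$ and late $N$:
\begin{enumerate}
\item $m_n\le C\norm{w_k}/(n-k+1)$.
\item $\eps_n\le\norm{\rho_n}\big(\norm{\rho_n}+4\norm{w_n}/n\big)\le4m_n\norm{\rho_n}$.
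\item $\norm{(\Id-K)\rho_n+Kw_n/n}\le C\theta_nm_n$.
\item The vectors $W_j:=w_{2^jN}$ satisfy
\[
\norm{W_1-LW_0}\le C\theta_N(\ln N)\norm{W_0},\qquad
\norm{W_{j+1}-LW_j}\le C\theta_{2^jN}\norm{W_{j-1}}\quad(j\ge1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\ge\max\{n_0,n_*\}$ we have
$P_Yx_n=g+(n-1)\big(g+y_n/(n-1)\big)\in g+\cK\subseteq Y$. Hence
$\sigma_n=\norm{w_n}$. The opening assertions and (i) now follow from
Lemma~\ref{l:decay}. Below, the value of $C$ may increase from line to line.

(ii): From $\ip{x_n,\rho_n}\le0$, \eqref{e:Y} and \eqref{e:decomp} we get
$(n-\Omega/r)\ip{g,\rho_n}\le\norm{w_n}\norm{\rho_n}$. Since
$n-\Omega/r\ge n/2$, the claim follows from \eqref{e:eps}.

(iii): Put $d_n:=b_n-a_n$. Let $(a,b)\in A\times B$ and suppose that $d:=b-a$
satisfies $\eps(d)<\eta$. Adding the inequalities \eqref{e:proj}, with
$q_n=x_n-a_n+g+\rho_n$, gives
\[
\ip{x_n,d_n-d}\le\ip{a_n,d_n-d}+\ip{\rho_n,b-b_n}+\ip{g,b-b_n}.
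\]
By \eqref{e:split}, the last term is at most $\eps(d)/2$. By \eqref{e:eps} and
\eqref{e:Q}, each of the vectors $a_n$, $\rho_n$, $d_n-d$ and $b-b_n$ has norm at
most $(\gamma+1)(\sqrt{\eps(d)}+\sqrt{\eps_n})$. By \eqref{e:Y},
$|\ip{y_n,d_n-d}|\le C(\eps(d)+\eps_n)$. Therefore
\begin{equation}\label{e:normal}
\ip{g+w_n/n,\,d_n-d}\le\frac Cn\big(\eps(d)+\eps_n\big).
\end{equation}
By continuity, \eqref{e:normal} holds for all $d\in D$ with $\eps(d)<\eta$.

Now let $z:=\rho_n-w_n/n=d_n-(g+w_n/n)$ and $d:=P_Dz$. The inequality
$\ip{z-d,g-d}\le0$ yields
\[
\eps(d)\le2\ip{z,d-g}-\norm{d-g}^2\le\norm z^2\le m_n^2<\eta .
\]
Hence $\ip{z-d,d_n-d}\le0$ and \eqref{e:normal} give
\[
\norm{d_n-d}^2\le\ip{g+w_n/n,\,d_n-d}\le Cm_n^2/n .
\]
Thus $\norm{\rho_n-Kz}\le\norm{d_n-d}+\norm{P_Dz-g-Kz}\le C\theta_nm_n$, which is
(iii).

(iv): If $\kappa_i<1$, applying $\Pi_i$ to (iii) gives
\[
\norm{\Pi_iw_{n+1}-(1-\tau_i/n)\Pi_iw_n}\le C\theta_nm_n .
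\]
The factors $1-\tau_i/n$ lie in $[\frac12,1]$, and their product over
$N\le n<2N$ is $\ell_i+O(1/N)$. If $\kappa_i=1$, then $\ell_i=0$ and (iii) gives
$\norm{\Pi_iw_{2N}}\le2NC\theta_{2N}m_{2N}$. Since $m_n$ and $\theta_n$ are
nonincreasing and $1/N\le\theta_N$, the two cases together yield
\[
\norm{w_{2N}-Lw_N}\le C\theta_N\Big(\norm{w_N}+\sum_{n=N}^{2N}m_n\Big)
\]
for every late $N$. By (i), the bracket is at most $C(\ln N)\norm{w_N}$. It is at
most $C\norm{w_{N/2}}$ if $N/2$ is a late index. Apply the first bound to $N$ and
the second to $2^jN$.
\end{proof}

We also use the following Perron-type theorem of Pituk \cite[Theorem~1]{Pit}.

\begin{fact}\label{f:Pituk}
Let $\mathcal L$ and $\mathcal B_j$ be linear operators on a finite-dimensional
space, with $\mathcal B_j\to0$, and let $Z_{j+1}=(\mathcal L+\mathcal B_j)Z_j$.
Then either $Z_j=0$ for all large $j$, or $\lim_j\norm{Z_j}^{1/j}$ exists and is
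the modulus of an eigenvalue of $\mathcal L$.
\end{fact}

The notation $u_n\asymp v_n$ means that $u_n/v_n$ eventually stays between two
positive constants.

\begin{theorem}[exact rate of the shadows]\label{t:exact}
Let $X$ be finite-dimensional, let $g\ne0$, and assume \eqref{e:Q} and
\eqref{e:N}.
\begin{enumerate}
\item For every $x_0\in X$, exactly one of two alternatives occurs:
\begin{itemize}
\item[\textup{(a)}] $\Delta_n=o(n^{-p})$ for every $p>0$;
\item[\textup{(b)}] $\Delta_n=n^{-1-\tau_i+o(1)}$ for some $i$ with $\tau_i<\infty$.
\end{itemize}
\item If $P_Dz=g+Kz+O(\norm z^2)$ as $z\to0$, then \textup{(b)} sharpens to
$\Delta_n\asymp n^{-1-\tau_i}$.
\item If $J\ge1$ and $\tau_1<\infty$, then \textup{(b)} occurs with $i=1$ for all
$x_0$ in a nonempty open set. Thus the worst-case exponent is exactly $1+\tau_1$.
\item If all $\tau_i$ are finite, then \textup{(a)} occurs only if $\Delta_n=0$
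for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Any orbit fits the setting of Lemma~\ref{l:lin} for a suitable $\Omega$. Fix
a late $N$. On $V\times V$ put $Z_j:=(W_j,W_{j-1})$ and
$\mathcal L(u,v):=(Lu,u)$. By Lemma~\ref{l:lin}(iv),
$\norm{Z_{j+1}-\mathcal LZ_j}\le C\theta_{2^jN}\norm{Z_j}$. So
$Z_{j+1}=(\mathcal L+\mathcal B_j)Z_j$ for some operators $\mathcal B_j\to0$ of
rank at most one. Also $\norm{W_{j-1}}\le\norm{Z_j}\le\sqrt2\norm{W_{j-1}}$.
Fact~\ref{f:Pituk} now shows that
\[
\ell:=\lim_j\norm{W_j}^{1/j}\quad\text{exists and belongs to }\{0,\ell_1,\dots,\ell_J\}.
\]
By Lemmas~\ref{l:decay}(iii) and~\ref{l:lin}(i), for large $n$,
\begin{equation}\label{e:upper}
\frac{\Delta_n}{2\gamma+1}\le m_n\le\frac{2C\norm{w_{\lfloor n/2\rfloor}}}n .
\end{equation}
Recall that $\norm{w_n}$ is eventually nonincreasing. If $\ell=0$, then
$\norm{w_n}$ decays faster than every power of $n$, and (a) holds.

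Otherwise $\ell=2^{-\tau}$, where $\tau\in(0,\infty)$ is one of the $\tau_i$. Then
$\norm{w_n}=n^{-\tau+o(1)}$, and \eqref{e:upper} bounds $m_n$ and $\Delta_n$ by
$n^{-1-\tau+o(1)}$. For the lower bound, let $n$ be late and let $n'>n$ satisfy
$\norm{w_{n'}}\le\norm{w_n}/2$. Then
$\norm{w_n}/2\le\sum_{n\le k<n'}\norm{\rho_k}\le n'\sqrt{\eps_n}$, so
Lemma~\ref{l:lin}(ii) gives
\begin{equation}\label{e:lower}
\Delta_n\ge\norm{\rho_n}\ge\frac{\eps_n}{4m_n}\ge\frac{\norm{w_n}^2}{16\,(n')^2\,m_n}.
\end{equation}
For fixed $\zeta>0$ and large $n$ we may take $n'=\lceil n^{1+\zeta}\rceil$. This
gives $\Delta_n\ge n^{-1-\tau-2\zeta+o(1)}$. Letting $\zeta\downarrow0$ proves (b).

(ii): Now $\vartheta(t)=O(t)$ and $m_n=O(1/n)$, so $\theta_n=O(n^{-1/2})$. In
case (b) we have $\ell>0$. Choose $\alpha\in(2^{-1/2},1)$ such that no $\ell_i$
lies in $[\alpha\ell,\ell)$, and set $U_j:=\ell^{-j}W_j$. Then
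$\norm{U_j}^{1/j}\to1$, and Lemma~\ref{l:lin}(iv) gives
\[
\Pi_iU_{j+1}=(\ell_i/\ell)\,\Pi_iU_j+O(\alpha^j).
\]
If $\ell_i<\ell$, forward iteration gives $\Pi_iU_j=O(\alpha^j)$. If
$\ell_i>\ell$, then $(\ell/\ell_i)^j\Pi_iU_j\to0$, and summing the increments of
this sequence from $j$ to $\infty$ again gives $\Pi_iU_j=O(\alpha^j)$. If
$\ell_i=\ell$, then $\Pi_iU_j=U+O(\alpha^j)$ for some vector $U$. So
$U_j=U+O(\alpha^j)$, and $U\ne0$ because $\norm{U_j}^{1/j}\to1$. Hence
$\norm{w_n}\asymp n^{-\tau}$. Now use \eqref{e:upper}, and use \eqref{e:lower}
with $n'$ a sufficiently large fixed multiple of $n$.

(iii): Let $\ell':=\ell_2$ if $J\ge2$ and $\ell':=0$ otherwise, and put
$\delta:=\ell_1(\ell_1-\ell')/8>0$. Take $\Omega=1$, with the corresponding $n_*$
and $C$ from Lemma~\ref{l:lin}. Choose first $N\ge n_*$ and then $t\in(0,1)$ so
that
\[
4t^2<\eta\qquad\text{and}\qquad C\big(N^{-1/2}+\vartheta(2t)\big)\ln N\le\delta .
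\]
The set
\[
\mathcal O:=\{x\in X:\ \norm{x-Ng}<t,\ \ \norm{P_Vx-\Pi_1x}<\norm{\Pi_1x}\}
\]
is nonempty and open. Start an orbit in $\mathcal O$ and index it from $n_0=N$;
this shift does not affect the exponent. By Lemma~\ref{l:decay}(ii),
$\eps_N\le t^2$. So $m_N\le2t$ and $N$ is late. With $W_{-1}:=W_0$,
Lemma~\ref{l:lin}(iv) gives
\[
\norm{W_{j+1}-LW_j}\le\delta\norm{W_{j-1}}\qquad(j\ge0).
\]
Put $u_j:=\norm{\Pi_1W_j}$ and $v_j:=\norm{W_j-\Pi_1W_j}$. We show by induction
that
\[
v_j\le u_j\qquad\text{and}\qquad\norm{W_{j-1}}\le4u_j/\ell_1 .
\]
This is true for $j=0$. If it is true for $j$, then
$\delta\norm{W_{j-1}}\le(\ell_1-\ell')u_j/2$, whence
\[
u_{j+1}\ge\tfrac12(\ell_1+\ell')u_j\ge v_{j+1}\qquad\text{and}\qquad
\norm{W_j}\le2u_j\le4u_{j+1}/\ell_1 .
\]
This completes the induction. Since $u_0>0$, it also shows that
$\ell\ge(\ell_1+\ell')/2>\ell'$. Therefore $\ell=\ell_1$.

(iv): Here $\Id-K$ is invertible. Lemma~\ref{l:lin}(ii) gives
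$m_n\le\norm{\rho_n}+3\norm{w_n}/n$. Inserting this in Lemma~\ref{l:lin}(iii) and
using $\theta_n\to0$, we find $C'$ such that $\norm{\rho_n}\le C'\norm{w_n}/n$ for
large $n$. Thus $\norm{w_{n+1}}\ge(1-C'/n)\norm{w_n}$. In case (a) we have
$\ell=0$, which is now possible only if $w_k=0$ for some late $k$. Then
$\Delta_n=0$ for $n\ge k$ by Lemma~\ref{l:decay}(iii).
\end{proof}

It remains to see when the hypotheses are met. Call a bounded closed convex set
$S$ \emph{strongly convex} if there is $R>0$ such that
$\norm u\norm{y-s}^2\le2R\ip{u,s-y}$ for all $s,y\in S$ and $u\in N_S(s)$. Balls
and solid ellipsoids are examples. Item (iii) below is a variant of the generic
nondegeneracy of semialgebraic convex programs \cite{BDL}.

\begin{proposition}\label{p:when}
In \textup{(ii)} and \textup{(iii)}, let $X$ be finite-dimensional.
\begin{enumerate}
\item If $g\ne0$ and $A$ or $B$ is strongly convex, then \eqref{e:Q} holds.
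\item If $g\ne0$, $P_D$ is differentiable at $0$, and $g$ belongs to a closed ball
of positive radius contained in $D$, then \eqref{e:N} holds.
\item Let $A$ and $B$ be semialgebraic. For almost every $z\in X$ such that $A$
and $B-z$ are at positive distance, the pair $(A,B-z)$ satisfies \eqref{e:N} and
the hypothesis of Theorem~\textup{\ref{t:exact}(ii)}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): One set is weakly compact, so there is $e\in E$. Let $(a,b)\in A\times B$.
If $A$ is strongly convex, then $g\in N_A(e)$ and \eqref{e:split} give
$\norm g\norm{a-e}^2\le R\,\eps(b-a)$. If $B$ is, the same bound holds with
$b-e-g$ in place of $a-e$, and $\norm{a-e}\le\norm{b-e-g}+\sqrt{\eps(b-a)}$.

(ii): Let $R$ be the radius of the ball. Its point nearest to $0$ is $g$, so its
centre is $c:=(1+R/\norm g)g$, and $N_D(g)=-\RR_+g$. Since $P_D(tg)=g$ for $t\le1$,
we have $Kg=0$. For $z\perp g$,
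\[
\norm g^2+\ip{(\Id-K)z,z}+o(\norm z^2)=d_D^2(z)\le(\norm{z-c}-R)^2
=\norm g^2+\frac{\norm g\,\norm z^2}{\norm g+R}+o(\norm z^2).
\]
Thus $K$ is positive definite on $\{g\}^\perp$, and $\ker K=\RR g$.

(iii): The map $P_D$ is semialgebraic. Hence it is $C^2$, with locally constant
rank, on an open set whose complement is null (see \cite{vdDM}). Replacing $B$ by
$B-z$ replaces $P_D$ by $P_D(\cdot+z)-z$, so it suffices to treat the case in
which $0$ lies in this open set. By the constant rank theorem, the fibre
$P_D^{-1}(g)=g+N_D(g)$ is, near $0$, a manifold whose tangent space at $0$ is
$\ker K$. Being convex, the fibre is contained in this tangent space. So it is a
neighbourhood of $0$ in $\ker K$, and it contains $g$. This gives
$\ker K=N_D(g)+\RR g$.
\end{proof}

By Rademacher's theorem, the differentiability required in (ii) holds for almost
every translate of $B$. In particular, Theorem~\ref{t:exact} applies to an
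\emph{arbitrary} closed convex set and almost every translate of a solid
ellipsoid disjoint from it.

\begin{example}
Let $A$ and $B$ be disjoint balls in $\RR^m$, $m\ge2$, with centres $c_A,c_B$ and
positive radii $R_A,R_B$. Then $D$ is a ball, $P_D$ is smooth near $0$, $J=1$, and
$\tau_1=(R_A+R_B)/\norm g$. By Theorem~\ref{t:exact}, for each starting point
either $\Delta_n=0$ eventually, or
\[
\Delta_n\asymp n^{-\norm{c_B-c_A}/\norm g}.
\]
The latter happens on a nonempty open set of starting points.
\end{example}

Every exponent greater than $1$ already occurs for the sequence $(P_AT^nx_0)$ in
the affine-convex setting of \cite{BDM}. Hence the exponent in
Theorem~\ref{t:strong} is sharp there.

\begin{example}\label{ex:line}
Let $\tau>0$, $X=\RR^3$, $A=\RR\times\{0\}\times\{0\}$ and
\[
B=\{(s,s,t):\ s^2+(t-1-\tau)^2\le\tau^2\}.
\]
Then \eqref{e:Q} holds with $e=0$, and $\norm{P_AT^nx_0}\asymp n^{-1-\tau}$ for
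all $x_0$ in a nonempty open set.
\end{example}

\begin{proof}
The set $D$ is the product of $\RR$ and a disc of radius $\tau$. So $g=(0,0,1)$,
$P_D$ is smooth near $0$, $K=\operatorname{diag}(1,\tau/(1+\tau),0)$, and
\eqref{e:N} holds with $\tau_1=\tau$. For $a\in A$ and $b=(s,s,t)\in B$ we have
$\norm{b-g}^2\le4\tau(t-1)\le2\tau\eps(b-a)$. Together with
$\norm a\le\norm{b-g}+\sqrt{\eps(b-a)}$, this gives \eqref{e:Q}.

By the proof of Theorem~\ref{t:exact}(ii) and (iii), we have
$\norm{w_n}\asymp n^{-\tau}$ and $m_n=O(n^{-1-\tau})$ on a nonempty open set of
starting points. Write $w_n=(w_n',w_n'',0)$ and $b_n=(s_n,s_n,t_n)$. The first two
coordinates in Lemma~\ref{l:lin}(iii) give
\[
w_n'=o(n^{-\tau})\qquad\text{and}\qquad s_n=-\tau w_n''/n+o(n^{-1-\tau}).
\]
Hence $|s_n|\asymp n^{-1-\tau}$. Finally, $P_A$ is linear, so
$a_{n+1}=P_Ab_n=(s_n,0,0)$.
\end{proof}

These power laws are a feature of the DRA rather than of problem \eqref{e:P}.
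The method of alternating projections is the projected gradient method for
$\frac12d_B^2$ on $A$, and it converges linearly in both examples because of
\eqref{e:Q} (see \cite{DL}).

\section{Spingarn's method}\label{s:Spi}

Given nonempty closed convex sets $C_1,\dots,C_M\subseteq X$, consider the
least-squares problem
\begin{equation}
\boxed{\ \text{minimize }F(y):=\sum_{i=1}^Md_{C_i}^2(y)\text{ over }y\in X.\ }
\end{equation}
In $X^M$, let $\bA$ be the diagonal and $\bB:=C_1\times\dots\times C_M$. For
$y\in X$ write $\by:=(y,\dots,y)$, so that $F(y)=d_\bB^2(\by)$. As explained in
\cite[Section~3]{BDM}, Spingarn's method is the DRA for $(\bA,\bB)$. Let
$\bx\in X^M$ be its starting point and $(a_n,\dots,a_n)$ its $n$th shadow on
$\bA$. The error $\Delta_n$ and the numbers $\tau_i$ now refer to $(\bA,\bB)$.

\begin{corollary}\label{c:Spi}
Spingarn's method obeys the following estimates.
\begin{enumerate}
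\item With the weights of Theorem~\textup{\ref{t:avg}(ii)}, and whether or not $F$
has a minimizer,
\[
(\forall y\in X)(\forall N\ge64)\qquad
F(\bar a_N)\le F(y)+\frac{256\norm{\bx-\by}^2}{N^2}.
\]
If $y$ minimizes $F$, then the weights $\mu_k=k$ give
$F(\bar a_N)\le F(y)+16\norm{\bx-\by}^2/(N+1)^2$ for all $N\ge1$.
\item If $F(e)>0$ and $F(y)\ge F(e)+c\norm{y-e}^2$ for some $c>0$ and all $y$ near
$e$, then $\norm{a_n-e}=o(1/n)$.
\item Let $X$ be finite-dimensional and $C_i=S_i+z_i$, where the sets $S_i$ are
strongly convex and semialgebraic. For almost every $(z_1,\dots,z_M)$ with
$\bigcap_iC_i=\varnothing$, and for every $\bx$, either $\Delta_n$ decays faster
than every power of $n$, or $\Delta_n\asymp n^{-1-\tau_j}$ for some finite
$\tau_j$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): Put $\bb:=P_\bB\by$ and $\ba:=P_\bA\bb$. Since $\bA$ is a subspace,
\[
d_\bA^2(\bb)=F(y)-\norm{\by-\ba}^2,\qquad
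\cE(\bb)=\norm{\bx-\ba}^2\le2\norm{\bx-\by}^2+2\norm{\by-\ba}^2 .
\]
Apply Theorem~\ref{t:avg}(ii) and use $256/N^2\le1$. If $y$ is a minimizer, then
$(\by,\bb)$ is a best approximation pair, $\ba=\by$, and Theorem~\ref{t:avg}(i)
applies.

(ii): The hypothesis is quadratic growth for $(\bA,\bB)$, so
Theorem~\ref{t:strong} applies.

(iii): By compactness, $F$ has a minimizer $e$, and the gap vector $\bg$, whose
components are $g_i=P_{C_i}e-e$, is nonzero. Fix $i$ with $g_i\ne0$. Let $y\in X$
and $\bb=(c_1,\dots,c_M)\in\bB$, and put $\eps:=\eps(\bb-\by)$. The numbers
$\ip{g_j,c_j-e-g_j}$ are nonnegative, and their sum is at most $\eps/2$ by
\eqref{e:split}. Strong convexity of $C_i$ thus gives
$\norm{g_i}\norm{c_i-e-g_i}^2\le R\eps$. Also $\norm{c_i-y-g_i}^2\le\eps$ by
\eqref{e:eps}. These two bounds yield \eqref{e:Q}. Now apply
Proposition~\ref{p:when}(iii) and Theorem~\ref{t:exact}.
\end{proof}

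\begin{remark}
Spingarn \cite{Spi} proved convergence to a least-squares solution for
halfspaces, and \cite{BDM} extended this to closed convex sets for which such a
solution exists. Corollary~\ref{c:Spi}(i) shows that, after averaging, the same
iteration has the order of complexity of an accelerated gradient method
\cite{Nes} applied to $F$. For intersecting sets this order follows from the
ergodic estimates of Davis and Yin \cite{DY}. A related link between a splitting
method and acceleration was found by Malitsky \cite{Mal}, for the primal-dual
hybrid gradient method with a possibly inconsistent system of linear equations.
\end{remark}

\end{document}
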